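\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setenumerate{label=(\alph*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\M}{\mathbb M}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\No}{\mathbf N}
\newcommand{\Po}{\mathbf P}
\newcommand{\Ro}{\mathbf R}
\newcommand{\So}{\mathbf S}
\newcommand{\To}{\mathbf T}
\newcommand{\Cart}{\mathcal C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}

\title{Lost in Translation: The convergence rates that regularizing networks can and cannot learn}
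\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing networks (RegNets) combine a classical regularization with a Lipschitz network that supplies the components which the data barely contain. They were introduced to obtain convergence rates for objects that are not smooth. We determine how far this is possible. For an operator that smooths by $a$ derivatives, linear regularization recovers piecewise smooth images with $L^2$ error $\mathcal O(\delta^{1/(1+2a)})$. We prove that uniformly Lipschitz RegNets, however they are trained, improve this exponent for only countably many edge sets once the smooth pieces are fixed. More generally, if perturbations of the image may be amplified by $\delta^{-\beta}$, the critical exponent is $(1+(2a-1)_+\min\{\beta,1/2\})/(1+2a)$. Each smaller exponent is attained on all such images by one convergent regularization. No method, learned or not, attains a larger one for uncountably many edge sets. The critical exponent is the same for Gaussian white noise. For arbitrary objects we show that uniformly stable rates below the one corresponding to a full derivative imply classical smoothness, except at a null set of positions. In sparse-angle tomography, uniformly Lipschitz RegNets converge for only countably many ellipse phantoms with given gray values.
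\end{abstract}

\section{Introduction}

We study the recovery of an image $x$ from data
\begin{equation}\label{eq:ip}
y_\delta=\Ao x+z,\qquad \norm z\le\delta,
\end{equation}
where $\Ao\colon\X\to\Y$ is a smoothing linear operator and $\X$ is an $L^2$ space. Classical regularization converges at a rate determined by the smoothness of $x$ \cite{EHN}. Images have edges, so their smoothness is low and this rate is slow. A basic question about learned reconstruction is whether training can remove this limitation without giving up stability.

Schwab, Antholzer and Haltmeier \cite{SAH20} proposed a framework for this question. Their regularizing networks (RegNets) have the form
\begin{equation}\label{eq:regnet}
\Ro_\alpha=(\Id+\No_\alpha)\Bo_\alpha .
\end{equation}
Here $\Bo_\alpha$ is a classical regularization, and the networks $\No_\alpha$, whose Lipschitz constants are uniformly bounded, predict what $\Bo_\alpha$ misses. They proved convergence on an admissible set $\M$, and the rate $\delta^{2\mu/(2\mu+1)}$ on sets $\M_{\rho,\mu}$ that are defined implicitly through the networks. Two questions remained:
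\begin{itemize}
\item Which objects can the sets $\M_{\rho,\mu}$ contain \cite[Section~4.3]{SAH20}? In particular, can they contain the non-smooth objects for which the method was designed?
\item Does the convergence theory apply to ellipse phantoms in sparse-angle tomography, the example of \cite[Section~5]{SAH20}?
\end{itemize}

\subsection*{Main results}

Suppose that $\Ao$ smooths by exactly $a>0$ derivatives. We consider cartoons $x=f+g1_D$ with $f$, $g$ and $\partial D$ smooth. We allow any reconstruction method that amplifies perturbations of $x$ by $\mathcal O(\delta^{-\beta})$. The RegNets of \cite{SAH20} have $\beta=0$. Put
\begin{equation}\label{eq:kappa}
\kappa^*(\beta)=\frac{1+(2a-1)_+\min\{\beta,1/2\}}{1+2a}.
\end{equation}
Our main result is that this exponent separates what is possible for all cartoons from what is possible for only countably many.
\begin{itemize}
\item For every method and every $f,g$, a rate $\delta^\kappa$ with $\kappa>\kappa^*(\beta)$ holds for at most countably many cartoons $f+g1_D$ (Theorem~\ref{thm:count}).
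\item For every $\kappa<\kappa^*(\beta)$, one convergent regularization has the rate $\delta^\kappa$ at every cartoon (Theorem~\ref{thm:attain}). It is linear if $\beta=0$ or $a\le1/2$. Otherwise it has the form \eqref{eq:regnet}, with Lipschitz constants at most $\delta^{-\beta}$.
\end{itemize}
The value $\kappa^*(0)$ is the exponent of linear regularization. Uniformly stable learning can thus exceed it only on countable sets, and any countable set can simply be memorized. Moreover, at no level of stability does specialization improve the exponent. A method designed for a one-parameter family of balls has the same critical exponent as a method that must handle all cartoons. The first statement is not a worst-case bound. It concerns individual images, and all constants may depend on the image.

Two further results complete the picture. Let $0<s<1$. If a uniformly stable method has the rate $\delta^{s/(s+a)}$ on a non-null set of translates of an arbitrary object, then the object lies in $B^s_{2,\infty}$, and linear regularization has the same rate (Theorem~\ref{thm:translate}). For the continuous sparse-angle problem, the answer to the second question is negative for all but countably many phantoms with given gray values (Theorem~\ref{thm:sparse}).

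\subsection*{Outline}

Section~\ref{sec:background} fixes the setting and discusses earlier work. Section~\ref{sec:rates} contains the results on convergence rates. In Section~\ref{sec:special} we specialize them and show that their restrictions are needed. Section~\ref{sec:example} treats sparse-angle tomography, a fixed noise level and white noise. Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Let $\Omega\subset\R^d$, $d\ge2$, be the open unit ball, let $\X=L^2(\Omega)$, and let $\Ao$ be a bounded linear operator into a separable Hilbert space $\Y$. All spaces are real, and elements of $\X$ are extended by zero. We write $\norm\cdot_s$ for the norm of $H^s(\R^d)$ and $\So_n$ for the Fourier projection onto $\{|\xi|\le n\}$. Further, $\tau_tx=x(\cdot-t)$ and $\Omega_K=\{p:|p|\le1-1/K\}$.

\subsection{Classical regularization}

We use the following two conditions, in which $a>0$ and $h\in\X$ is arbitrary:
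\[
\text{(S1)}\quad\norm{\Ao h}\le C\norm h_{-a},\qquad\qquad
\text{(S2)}\quad\norm h_{-a}\le C\norm{\Ao h}.
\]
Our negative results on rates need only (S1), and the positive ones only (S2). The Radon transform satisfies both with $a=(d-1)/2$ \cite[Section~II.5]{Nat}.

A filter-based regularization is $\Bo_\alpha=F_\alpha(\Ao^*\Ao)\Ao^*$, where the $F_\alpha$ are piecewise continuous, $\lambda F_\alpha(\lambda)$ is uniformly bounded, and $F_\alpha(\lambda)\to1/\lambda$ for $\lambda>0$ as $\alpha\to0$. In particular, $\sup_\alpha\norm{\Bo_\alpha\Ao}<\infty$.

For $0<s<1$, a function $x\in L^2(\R^d)$ lies in the Besov space $B^s_{2,\infty}$ if $\norm{\tau_tx-x}=\mathcal O(|t|^s)$, or equivalently if $\norm{x-\So_nx}=\mathcal O(n^{-s})$. Under (S2), for $n\ge1$ the map $\Ao h\mapsto1_\Omega\So_nh$ extends to a linear operator $\Bo^{(n)}\colon\Y\to\X$ of norm $\mathcal O(n^a)$. This is an approximate inverse \cite{Lou}; for the Radon transform it corresponds to filtered backprojection. For $x\in\X\cap B^s_{2,\infty}$, $\norm z\le\delta\le1$ and $n=\delta^{-1/(s+a)}$, we obtain
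\begin{equation}\label{eq:linear}
\norm{\Bo^{(n)}(\Ao(x+h)+z)-x}\le C\delta^{s/(s+a)}+\norm h .
\end{equation}

\subsection{Regularizing networks and stability}

By a \emph{method} we mean any family of maps $\Ro_\delta\colon\Y\to\X$, $0<\delta\le1$. It is a \emph{convergent regularization} if the maps are continuous and $\sup_{\norm z\le\delta}\norm{\Ro_\delta(\Ao x+z)-x}\to0$ for every $x\in\X$.

\begin{definition}[Type of a method]\label{def:type}
Let $\kappa>0$ and $\beta\ge0$. A method has type $(\kappa,\beta)$ at $x\in\X$ if there is $M\ge1$ such that, for every $\delta\le1/M$,
\begin{equation}\label{eq:type}
\norm{\Ro_\delta(\Ao(x+h)+z)-x}\le M\bigl(\delta^\kappa+\delta^{-\beta}\norm h\bigr)
\quad\text{if }\norm z\le\delta,\ \norm h\le1/M .
\end{equation}
\end{definition}

A \emph{RegNet} is a method $\Ro_\delta=(\Id+\No_\delta)\Bo_{\alpha(\delta)}$ with filter-based $\Bo_\alpha$ and an a-priori parameter choice. As in the analysis of \cite{SAH20}, a network is any Lipschitz map $\X\to\X$. If $\Lip(\No_\delta)=\mathcal O(\delta^{-\beta})$, then the RegNet has type $(\kappa,\beta)$ at $x$ exactly when its error at $x$ is $\mathcal O(\delta^\kappa)$, uniformly over $\norm z\le\delta$. This follows from the bound on $\Bo_\alpha\Ao$. Null space networks \cite{SAH19} are the case of one fixed $\No$ with values in $\ker(\Ao)$. They converge on $\M=(\Id+\No)(\ker(\Ao)^\perp)$.

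We construct networks with Kirszbraun's theorem \cite{BL}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

\subsection{Related work}

The rates in \cite{SAH19,FGH,HH} transfer the rate of an initial regularization to the image of its source set under a network. They leave open which images such a set can contain. For linear spectral methods the corresponding question is answered by the converse results of \cite{Neu,HW}.

Our starting point, Lemma~\ref{lem:secant}, is a version of a known two-point argument. It underlies the null space property in the theory of instance optimality \cite{CDD,BDPPG}, of which \eqref{eq:type} is a pointwise form. It also underlies the accuracy--stability trade-offs of \cite{GAHA,ENMP} and, for null space networks, \cite{Kel}. The bounds in these works concern either a given pair of nearly indistinguishable images or the worst case over a model set. We show that suitable pairs occur in every uncountable set of cartoons with the same smooth pieces, compute the resulting exponent, and prove that it is attained.

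That moving edges generate non-differentiable curves in $L^2$ was studied in \cite{DG,WDCB}, and this is the mechanism behind our negative results. H\"older stability on finite-dimensional manifolds of this kind is proved in \cite{AAS}. Statistical minimax theory for edges, without a stability constraint, is developed in \cite{KT,CD}. Our exceptional sets are analogous to sets of superefficiency \cite{BLZ}. The device of applying Kirszbraun's theorem to a finite net is taken from \cite{CDPW}.

\section{Optimal convergence rates of stable methods}\label{sec:rates}

We first record what \eqref{eq:type} implies for the difference of two images.

\begin{lemma}\label{lem:secant}
Assume (S1). For each $K$ there is $\Lambda\ge1$ with the following property. Let $x,x'$ be supported in $\Omega_K$ and satisfy \eqref{eq:type} for the same $M,\kappa,\beta,\delta$. Suppose that $h=x'-x$ has $\norm h\le1/M$. If $n\ge0$ and $\Lambda\norm{h-\So_nh}_{-a}\le\delta$, then
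\begin{equation}\label{eq:secant}
\norm h\le2M\delta^\kappa+M\delta^{-\beta}\norm{\So_nh}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega_K$. Then $h=h_0+h_1$ with $h_0=\chi\So_nh$ and $h_1=\chi(h-\So_nh)$. We have $\norm{h_0}\le\norm{\So_nh}\le1/M$. Multiplication by $\chi$ is bounded on $H^{-a}$, so $\norm{\Ao h_1}\le\Lambda\norm{h-\So_nh}_{-a}\le\delta$ for a suitable $\Lambda$. Apply \eqref{eq:type} at $x$ and at $x'$ to the data $\Ao(x+h_0)=\Ao x'-\Ao h_1$, and add the two estimates.
\end{proof}

\subsection{Differences of cartoons}

\begin{definition}[Cartoon]
A cartoon is a function $x=f+g1_D$, where $f,g\in C_c^\infty(\Omega)$, $D\Subset\Omega$ is a nonempty $C^\infty$ domain, not necessarily connected, and $g$ has no zero on $\Gamma=\partial D$. For integers $k,K\ge2$, it belongs to $\Cart_{k,K}$ if
\begin{itemize}
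\item $D$ and the supports of $f,g$ lie in $\Omega_K$, and $|g|\ge1/K$ on $\Gamma$;
\item $D=\{\varphi>0\}$ for a smooth $\varphi$ with $|\varphi|+|\nabla\varphi|\ge1/K$ on $\R^d$;
\item the $C^k(\R^d)$ norms of $f,g,\varphi$ are at most $K$.
\end{itemize}
\end{definition}

For each $k$, every cartoon lies in $\Cart_{k,K}$ for all large $K$. In the following lemmas, $c$ and $C$ are positive constants depending only on $d,a,k,K$.

We use some standard consequences of the implicit function theorem. The surfaces $\Gamma$ have reach at least $c$, and in neighborhoods of a fixed size they are graphs with bounded $C^k$ norm. For $u\le1$, the tubes $\Gamma_u=\{p:\operatorname{dist}(p,\Gamma)\le u\}$ satisfy
\begin{equation}\label{eq:tube}
|\Gamma_u\cap B(p,r)|\le Cur^{d-1}\qquad(p\in\R^d,\ r>0).
\end{equation}
Hence $\Cart_{k,K}$ is bounded in $B^{1/2}_{2,\infty}$ and relatively compact in $\X$. We also use the Landau--Kolmogorov inequality: on a ball of fixed radius, a function $G$ with $\norm G_{C^k}\le C$ satisfies
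\begin{equation}\label{eq:LK}
\norm{\nabla G}_{\infty}\le C\norm G_\infty^{1-1/k}.
\end{equation}

For $x,x'\in\Cart_{k,K}$ with edges $\Gamma,\Gamma'$, put
\[
h=x'-x,\qquad u=\text{Hausdorff distance of $\Gamma$ and $\Gamma'$},\qquad v=\sup_{\R^d\setminus\Gamma_u}|h| .
\]

\begin{lemma}\label{lem:geometry}
The following hold for every sufficiently small $u_0>0$. Only the constants in (a) depend on $u_0$.
\begin{enumerate}
\item If $u>u_0$, then $h$ has constant sign and $|h|\ge c$ on some ball of radius $c$.
\item If $u\le u_0$, then $\norm h^2\le C(u+v^2)$. If also $v>0$, then $h$ has constant sign and $|h|\ge v/4$ on some ball of radius $cv^{1/k}$.
\item Let $0<u\le u_0$ and $v\le u_0$. There are Euclidean coordinates $(q,t)\in\R^{d-1}\times\R$, a radius $r=cu^{1/k}\le1$, and functions $w,w'$ on $\{|q|<r\}$ with $C^k$ norms at most $C$, such that $u/2\le|w'-w|\le Cu$. Between their graphs, $h$ has constant sign and $|h|\ge c$. At almost every other point with $|q|<r$ and $|t-w(q)|\le c$, we have $|h|\le v+Cu$.
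\end{enumerate}
\end{lemma}

\begin{proof}
(a) By symmetry we may assume that some $p\in\Gamma$ has distance more than $u_0$ from $\Gamma'$. In $B(p,u_0)$ we have $h=G-g1_D$ with $G$ and $g$ both $C$-Lipschitz. One of $|G(p)|$ and $|G(p)-g(p)|$ is at least $1/(2K)$. Take a small ball touching $\Gamma$ at $p$ from the corresponding side.

(b) The norm bound follows from \eqref{eq:tube}. Choose $p\notin\Gamma_u$ with $|h(p)|\ge v/2$. By the bound on the reach, $p$ lies in an open ball of fixed radius that is disjoint from $\Gamma_u\supset\Gamma\cup\Gamma'$. On this ball $\norm h_{C^k}\le C$ and $|h|\le v$, so $|\nabla h|\le Cv^{1-1/k}$ by \eqref{eq:LK}. The claim follows.

(c) Place the origin at a point of one surface whose distance from the other is exactly $u$, and let the $t$-axis point along $\nabla\varphi(0)$. In a cylinder of fixed size, $\Gamma$ is a graph $t=w(q)$ of small slope. On $\Gamma'$ we have $|\varphi|\le Cu$. By \eqref{eq:LK} in the charts of $\Gamma'$, the component of $\nabla\varphi$ tangential to $\Gamma'$ is $\mathcal O(\sqrt u)$. Thus the defining function of $D'$ satisfies $|\partial_t\varphi'|\ge c$ on the part of $\Gamma'$ in the cylinder.

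Two points of this part on one vertical line would therefore be at least $c$ apart. As both would lie within $Cu$ of the graph of $w$, there is at most one. The projection of this part to the base of the cylinder is nonempty, open and closed. So $\Gamma'$ is also a graph $t=w'(q)$, with bounded $C^k$ norm. We have $|w'-w|\le Cu$ and $|w'(0)-w(0)|\ge u$. Now \eqref{eq:LK} gives $|w'-w|\ge u/2$ for $|q|<cu^{1/k}$.

Along vertical lines, $h$ is $C$-Lipschitz except at the two graphs. From a point above both or below both, one leaves $\Gamma_u$ by moving a distance at most $Cu$ away from them. Hence $|h|\le v+Cu$ at such points. On crossing $\Gamma$ into the region between the graphs, $h$ jumps by at least $1/K$. So $|h|\ge1/K-v-Cu\ge c$ there. This region is connected and $h$ is continuous on it, so the sign is constant.
\end{proof}

From now on $u_0$ is fixed, small enough for the next two proofs. The first of these shows that a pure displacement of the edge has little energy at low frequencies.

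\begin{lemma}\label{lem:thin}
Let $x,x'\in\Cart_{k,K}$ have the same $f$ and $g$, and let $0<\norm h\le c$. Then
\[
u^{1+(d-1)/k}\le C\norm h^2\qquad\text{and}\qquad
\norm{\So_nh}^2\le Cnu\norm h^2\quad(n\ge1).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:geometry}(a) gives $u\le u_0$. We have $h=g(1_{D'}-1_D)$, and the second factor is constant on each component of $\R^d\setminus\Gamma_u$. By the bound on the reach, each component contains a ball of fixed radius that is so close to $\Gamma$ that $|g|\ge1/(2K)$ on it. Since $\norm h$ is small, the constant is zero. Thus $v=0$ and $u>0$, and Lemma~\ref{lem:geometry}(c) gives the first estimate.

Let $G_n$ be the Gaussian convolution kernel with multiplier $\exp(-|\xi|^2/n^2)$. Since $h$ is supported in $\Gamma_u$, Schur's test and \eqref{eq:tube} give
\[
\norm{\So_nh}^2\le C\langle G_n*h,h\rangle
\le C\norm h^2\sup_p\int_{\Gamma_u}G_n(p-p')\,dp'\le Cnu\norm h^2 .\qedhere
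\]
\end{proof}

The next lemma is a near converse that holds for all pairs of cartoons. It shows that a change of the smooth pieces cannot conceal a displacement of the edge. For $n\ge1$ put
\[
[h]_n=\sup\bigl\{\langle h,\psi\rangle:\ \psi\in H^a(\R^d),\ \norm\psi+n^{-a}\norm\psi_a\le1\bigr\}.
\]
This quantity increases with $n$, and $[h]_{\lambda n}\le\lambda^a[h]_n$ for $\lambda\ge1$.

\begin{lemma}\label{lem:visible}
Let $k\ge a$ and $\eta=(a+d/2)/k$. For all $x,x'\in\Cart_{k,K}$ and $n\ge1$,
\[
[h]_n\ge c\norm h^{1+2\eta}\min\{1,\sqrt n\,\norm h\}.
\]
\end{lemma}

\begin{proof}
We may assume $h\ne0$, and we note that $\norm h\le C$. If $\pm h\ge\lambda>0$ on a ball of radius $r$, a bump function on that ball gives $[h]_1\ge c\lambda r^{a+d/2}$. By Lemma~\ref{lem:geometry}(a), this settles the case $u>u_0$. For $u\le u_0$, part (b) gives
\begin{equation}\label{eq:smoothtest}
[h]_1\ge cv^{1+\eta},
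\end{equation}
which settles the case $v\ge c_1\norm h$ for any fixed $c_1>0$. Taking $c_1$ small and using (b) again, we may assume that $v\le u_0$ and $u\ge c\norm h^2$.

Use the coordinates of Lemma~\ref{lem:geometry}(c). Put $m=\min\{n_0n,c_2/u\}$, where $n_0$ is a large and $c_2$ a small constant. With $u_0\le c_2/n_0$ we have $m\ge n_0$. Let $\phi$ and $\zeta$ be fixed nonnegative bump functions in the unit balls of $\R^{d-1}$ and $\R$, with $\zeta=1$ on $[-1/2,1/2]$. Define
\[
\psi(q,t)=\phi(q/r)\,\zeta\bigl(m(t-w(q))\bigr).
\]
Its derivatives of order $j\le k$ are bounded by $C(m/r)^j$, and its support has measure at most $Cr^{d-1}/m$. By interpolation,
\[
\norm\psi+m^{-a}\norm\psi_a\le Cr^{(d-1)/2-a}m^{-1/2}.
\]
For small $c_2$, the factor $\zeta$ equals one between the two graphs. Hence, for large $n_0$,
\[
|\langle h,\psi\rangle|\ge r^{d-1}\bigl(cu-C(v+u)/m\bigr)\ge r^{d-1}\bigl(cu/2-Cv/m\bigr).
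\]
If $v\le c_3um$ with a small constant $c_3$, these estimates yield
\[
[h]_m\ge cu\sqrt m\,r^{a+(d-1)/2}\ge cu^{1+\eta}\sqrt m .
\]
If $v>c_3um$, the same final bound follows from \eqref{eq:smoothtest}. In both cases
\[
n_0^a[h]_n\ge[h]_m\ge cu^\eta\min\{u\sqrt n,\sqrt u\},
\]
and $u\ge c\norm h^2$ completes the proof.
\end{proof}

\subsection{Faster rates hold only on countable sets}

At a single noise level, two accurately reconstructed cartoons with the same smooth pieces are either very close or comparatively far apart.

\begin{lemma}[Gap]\label{lem:gap}
Assume (S1), and let $\beta\ge0$ and $\kappa>\gamma>\kappa^*(\beta)$. There is $k$ such that for all $K,M$ the following holds for sufficiently small $\delta$. If $x,x'\in\Cart_{k,K}$ have the same $f,g$ and both satisfy \eqref{eq:type} at this $\delta$, then
\[
\norm{x-x'}\le4M\delta^\kappa\qquad\text{or}\qquad\norm{x-x'}>\delta^\gamma .
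\]
\end{lemma}

\begin{proof}
Fix $\theta\in(\kappa^*(\beta),\gamma)$ and choose $k$ with $\theta(1+(d-1)/k)<\gamma$. Constants may now also depend on $M$ and the exponents. Suppose that $0<\norm h\le\delta^\gamma$. For small $\delta$, Lemma~\ref{lem:thin} gives $u\le\delta^{2\theta}$, and hence
\begin{equation}\label{eq:profile}
\norm h\le\delta^\theta,\qquad
\norm{\So_mh}^2\le C\min\{1,m\delta^{2\theta}\}\norm h^2\quad(m\ge1).
\end{equation}

\emph{Case 1: $a\le1/2$ or $\beta\ge1/2$.} Put $b=\min\{a,1/2\}$, so that $\kappa^*(\beta)=1/(1+2b)$. A dyadic decomposition and \eqref{eq:profile} give
\[
\norm h_{-a}^2\le C\sum_{j\ge0}2^{-2bj}\norm{\So_{2^j}h}^2
\le C\delta^{2\theta(1+2b)}\log(1/\delta)=o(\delta^2).
\]
Lemma~\ref{lem:secant} with $n=0$ yields $\norm h\le2M\delta^\kappa$.

\emph{Case 2: $a>1/2$ and $\beta<1/2$.} Here $\kappa^*(\beta)-\beta=(1-2\beta)/(1+2a)>0$, so $\theta>\beta$. Take $n=c\delta^{2(\beta-\theta)}$, which is at least one for small $\delta$. By \eqref{eq:profile}, we can fix $c$ so small that $M\delta^{-\beta}\norm{\So_nh}\le\norm h/2$. Moreover,
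\[
\norm{h-\So_nh}_{-a}^2\le\sum_{j\ge0}(2^jn)^{-2a}\norm{\So_{2^{j+1}n}h}^2
\le C\delta^{4\theta}n^{1-2a}\le C\delta^{2((2a+1)\theta-(2a-1)\beta)} .
\]
This is $o(\delta^2)$ because $\theta>\kappa^*(\beta)$. Lemma~\ref{lem:secant} now gives $\norm h\le2M\delta^\kappa+\norm h/2$.
\end{proof}

\begin{theorem}[Countability]\label{thm:count}
Assume (S1). Let $(\Ro_\delta)$ be any method and let $f,g\in C_c^\infty(\Omega)$. There are at most countably many cartoons $f+g1_D$ at which the method has some type $(\kappa,\beta)$ with $\kappa>\kappa^*(\beta)$.
\end{theorem}

\begin{proof}
A type persists when $\kappa$ is decreased or $\beta$ is increased, and $\kappa^*$ is continuous. It therefore suffices to treat one rational pair $(\kappa,\beta)$. Choose $\gamma\in(\kappa^*(\beta),\kappa)$, and then $k$ as in Lemma~\ref{lem:gap}. For integers $K,M$, let $E_{K,M}$ consist of the cartoons $f+g1_D\in\Cart_{k,K}$ at which the method has this type with constant $M$.

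For distinct $x,x'\in E_{K,M}$, put $\delta=\norm{x-x'}^{1/\gamma}$. If $\delta$ is below a threshold independent of $x,x'$, Lemma~\ref{lem:gap} gives $\delta^\gamma\le4M\delta^\kappa$. Since $\kappa>\gamma$, the number $\delta$ is bounded away from zero. Thus $E_{K,M}$ is uniformly separated and relatively compact, hence finite. The union over $K$ and $M$ is countable.
\end{proof}

\subsection{Attaining the critical exponent}

\begin{theorem}[Matching rates]\label{thm:attain}
Assume (S2). For every $\beta\ge0$ and $0<\kappa<\kappa^*(\beta)$, there is a convergent regularization that has type $(\kappa,\beta)$ at every cartoon. If $\beta=0$ or $a\le1/2$, it can be chosen linear, and $\kappa=\kappa^*(\beta)$ is allowed. Otherwise it can be chosen as a RegNet with
\[
\Lip(\No_\delta)\le\delta^{-\beta}\qquad\text{and}\qquad\sup_{x\in\X}\norm{\No_\delta(x)}\to0 .
\]
\end{theorem}

\begin{proof}
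The linear case is \eqref{eq:linear} with $s=1/2$. That method converges everywhere because $n\to\infty$ and $n^a\delta\to0$. Now let $a>1/2$ and $\beta>0$.

\emph{Step 1: Parameters.} Choose $0<b<\min\{\beta,1/2\}$ such that $\gamma=\kappa^*(b)>\kappa$. Choose $b'\in(b,\beta)$ with $\gamma+b-b'>\kappa$. Finally, take $k\ge\max\{2,a\}$ so large that $b+2\eta\gamma<b'$, where $\eta$ is as in Lemma~\ref{lem:visible}. Put
\[
\eps=\delta^\gamma,\qquad n=\delta^{-2(\gamma-b)},\qquad\alpha=n^{-2a},\qquad L=\delta^{-b'} .
\]
Since $\gamma>b$, we have $\alpha\to0$. By the definition of $\gamma$,
\begin{equation}\label{eq:parameters}
\eps\sqrt n=\delta^b,\qquad\delta/\sqrt\alpha=\delta^{\gamma+b}.
\end{equation}

\emph{Step 2: The filter.} Regard $\delta$ as a function of $\alpha$, and let $\Bo_\alpha$ be given by
\[
F_\alpha(\lambda)=\bigl((\lambda+\alpha)(\lambda+\delta^2)\bigr)^{-1/2}.
\]
Put $\To=(\Ao^*\Ao)^{1/2}(\Ao^*\Ao+\alpha\Id)^{-1/2}$. The spectral theorem and the inequality $\sqrt{\lambda+\delta^2}-\sqrt\lambda\le\delta$ give
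\begin{equation}\label{eq:filter}
\norm{\Bo_\alpha}\le\alpha^{-1/2},\qquad\norm{\Bo_\alpha\Ao}\le1,\qquad\norm{\To-\Bo_\alpha\Ao}\le\delta/\sqrt\alpha .
\end{equation}
Split $h\in\X$ into the parts $h_+$ and $h_-$ belonging to the spectrum of $\Ao^*\Ao$ in $[\alpha,\infty)$ and $[0,\alpha)$. Then $\norm{h_+}\le\sqrt2\norm{\To h}$ and $\norm{\Ao h_-}\le\sqrt{2\alpha}\norm{\To h}$. By (S2),
\[
\langle h,\psi\rangle\le\norm{h_+}\norm\psi+\norm{h_-}_{-a}\norm\psi_a
\le C\norm{\To h}\bigl(\norm\psi+n^{-a}\norm\psi_a\bigr),
\]
so $[h]_n\le C\norm{\To h}$. If $h$ is a difference of elements of $\Cart_{k,K}$ and $\norm h\ge\eps$, Lemma~\ref{lem:visible} and \eqref{eq:parameters} give $\norm{\To h}\ge c\delta^{b+2\eta\gamma}\norm h$. For each $K$ and all sufficiently small $\delta$, we therefore have
\begin{equation}\label{eq:cone}
\norm{x-x'}\le\max\{\eps,L\norm{\To(x-x')}\}\qquad(x,x'\in\Cart_{k,K}).
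\end{equation}

\emph{Step 3: The network.} Since $\Ao$ is injective, $\To\to\Id$ uniformly on compact sets. We can thus let $K(\delta)\to\infty$ so slowly that, for small $\delta$, \eqref{eq:cone} holds on $\Cart=\Cart_{k,K(\delta)}$, and that $r_\delta=\sup_{x\in\Cart}\norm{x-\To x}\to0$.

Choose a maximal family $x_1,\dots,x_J\in\Cart$ with $\norm{\To(x_i-x_j)}\ge\eps/L$ for $i\ne j$. It is finite by relative compactness. By \eqref{eq:cone}, the map $\To x_j\mapsto x_j-\To x_j$ is $(L+1)$-Lipschitz. Extend it by Kirszbraun's theorem and compose with the projection onto the closed ball of radius $r_\delta$ about zero. The resulting map $\No_\delta$ satisfies $(\Id+\No_\delta)\To x_j=x_j$. It also has the two stated properties for small $\delta$. For the remaining $\delta$, put $\No_\delta=0$.

\emph{Step 4: The error.} Any given cartoon $x$ lies in $\Cart$ for small $\delta$. By maximality, some $j$ satisfies $\norm{\To(x-x_j)}\le\eps/L$, and then $\norm{x-x_j}\le\eps$ by \eqref{eq:cone}. For data \eqref{eq:ip}, the estimates \eqref{eq:parameters} and \eqref{eq:filter} give
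\begin{align*}
\norm{\Ro_\delta y_\delta-x}&\le\eps+(L+2)\norm{\Bo_\alpha y_\delta-\To x_j}\\
&\le\eps+(L+2)\bigl(\eps/L+(1+\norm x)\delta^{\gamma+b}\bigr)=\mathcal O(\delta^{\gamma+b-b'}).
\end{align*}
Hence the RegNet has type $(\kappa,\beta)$ at $x$. It converges on all of $\X$ because $\alpha$, $\delta/\sqrt\alpha$ and $r_\delta$ tend to zero.
\end{proof}

\subsection{A converse result for arbitrary objects}

For $\beta=0$ we can drop all assumptions on the structure of the object. The next result covers corners, crossing or fractal edges, and textures.

\begin{theorem}[Converse result]\label{thm:translate}
Assume (S1). Let $0<s<1$ and let $x\in L^2(\R^d)$ have compact support. For a given method, let $E$ be the set of $t\in\R^d$ such that $\tau_tx$ is supported in $\Omega$ and the method has type $(s/(s+a),0)$ at $\tau_tx$. If $E$ is not a Lebesgue null set, then $x\in B^s_{2,\infty}$.
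\end{theorem}

\begin{proof}
Assume $x\ne0$, and write $\kappa=s/(s+a)$ and $h_t=\tau_tx-x$. Let $E_M\subset E$ be the set of $t$ for which the type holds with constant $M$ and $\tau_tx$ is supported in $\Omega_M$. Some $E_M$ is not null, so its closure has positive measure. By Steinhaus' theorem, the difference set of this closure contains a neighborhood of zero. Hence $E_M-E_M$ is dense in a ball $\{|t|\le t_0\}$. Let $\Lambda$ be the constant of Lemma~\ref{lem:secant} for $\Omega_M$, and decrease $t_0$ so that $\Lambda\norm{h_t}\le1/M$ on this ball.

Let $t\ne0$ be an element of $E_M-E_M$ in the ball, and let $n\ge1$. Apply Lemma~\ref{lem:secant} to the two corresponding translates, with $\delta=\Lambda n^{-a}\norm{h_t}$. The norms involved are translation invariant, so
\[
\norm{h_t}\le2M\bigl(\Lambda n^{-a}\norm{h_t}\bigr)^\kappa+M\norm{\So_nh_t}.
\]
Distinguishing which term on the right is larger, and using $a\kappa/(1-\kappa)=s$, we get
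\begin{equation}\label{eq:translate}
\norm{h_t}\le2M\norm{\So_nh_t}+Cn^{-s}.
\end{equation}
By continuity this holds for all $|t|\le t_0$.

Since $s<1$, we can fix $\lambda>1$ with $4M\lambda^{s-1}\le1/2$. For $0<|t|\le t_1=\min\{t_0,1/\lambda\}$, take $n=1/(\lambda|t|)$. If $|\xi|\le n$, then $|\lambda\xi\cdot t|\le1$, and therefore
\[
|e^{i\xi\cdot t}-1|\le|\xi\cdot t|\le\frac2\lambda|e^{i\lambda\xi\cdot t}-1| .
\]
Thus $\norm{\So_nh_t}\le(2/\lambda)\norm{h_{\lambda t}}$. For $Q(t)=\norm{h_t}/|t|^s$, inequality \eqref{eq:translate} becomes
\[
Q(t)\le\tfrac12Q(\lambda t)+C\lambda^s\qquad(0<|t|\le t_1).
\]
Iterate until $|\lambda^jt|>t_1$, where $Q\le2\norm x\,t_1^{-s}$. It follows that $Q$ is bounded.
\end{proof}

\section{Special cases}\label{sec:special}

\subsection{The source sets of RegNets}

On the sets $\M_{\rho,\mu}$ of \cite[Theorem~3.6]{SAH20}, a RegNet has type $(2\mu/(2\mu+1),0)$. Under (S1), we obtain the following for every filter and every training procedure.
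\begin{itemize}
\item If $2a\mu>1/2$, then $\M_{\rho,\mu}$ contains at most countably many cartoons with given $f,g$.
\item If $2a\mu<1$ and $x\notin B^{2a\mu}_{2,\infty}$, then almost no translate of $x$ supported in $\Omega$ lies in $\M_{\rho,\mu}$.
\end{itemize}
If (S2) also holds, the linear method \eqref{eq:linear} already has this rate at all cartoons when $2a\mu\le1/2$, and on $\X\cap B^{2a\mu}_{2,\infty}$ when $2a\mu<1$.

Theorem~\ref{thm:count} also applies to random test images. If the $\Ro_\delta$ are continuous, the images satisfying Definition~\ref{def:type} with given $\kappa,\beta,M$ form a closed set, so the exceptional set is Borel. Let $x=f+g1_D$ be a random cartoon, independent of the training data, whose conditional law given $(f,g)$ has no atoms. Then, with probability one, the trained method has no type with $\kappa>\kappa^*(\beta)$ at $x$.

\subsection{Radon transforms and deblurring}

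For the planar Radon transform, $a=1/2$ and $\kappa^*(\beta)=1/2$ for all $\beta$. Filtered backprojection therefore has the best exponent outside the countable exceptional sets. No stability assumption is needed here, since Case~1 of Lemma~\ref{lem:gap} uses \eqref{eq:type} only for the unperturbed image.

For the Radon transform in three dimensions, $\kappa^*(\beta)=(1+\beta)/3$ for $\beta\le1/2$. In general, when $a>1/2$, learning can raise the exponent from $1/(1+2a)$ to any value below $1/2$, at the price in stability given by \eqref{eq:kappa}.

Convolution with a Gaussian satisfies (S1) for every $a$. Letting $a\to\infty$ through the integers gives $\kappa\le\min\{\beta,1/2\}$ at all but countably many cartoons with given $f,g$. At those cartoons, a uniformly Lipschitz RegNet has no H\"older rate at all.

\subsection{When stable learning does improve the rate}

The following examples show that the restrictions in Theorems~\ref{thm:count} and~\ref{thm:translate} are needed. We assume (S2).

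\emph{Any countable set can be memorized.} Let $x_1,x_2,\dots\in\X$ be distinct. Choose positive $r_m\to0$ such that the balls $B(x_j,2r_m)$, $j\le m$, are disjoint, and put
\[
\No^{(m)}(x)=-\sum_{j\le m}\min\Bigl\{1,\Bigl(\frac{2r_m}{\norm{x-x_j}}-1\Bigr)_+\Bigr\}(x-x_j).
\]
This map is $2$-Lipschitz and bounded by $r_m$, and $\Id+\No^{(m)}$ sends $B(x_j,r_m)$ to $x_j$. Combine it with Tikhonov regularization for $\alpha=\delta$, and let $m(\delta)\to\infty$ slowly. The resulting RegNet recovers each $x_j$ exactly once $\delta$ is small.

\emph{The smooth part can encode the edge.} Let $0\ne f_0\in C_c^\infty(\Omega)$ vanish on $B(0,1/2)$. For a binary sequence $\omega$, put
\[
x_\omega=\Bigl(\sum_{j\ge1}\omega_j3^{-j}\Bigr)f_0+1_{B(0,r_\omega)},\qquad r_\omega=\frac14+\sum_{j\ge1}\omega_j9^{-j}.
\]
If $\omega$ and $\omega'$ first differ at index $j$, then $h=x_\omega-x_{\omega'}$ satisfies
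\[
\norm h\le C3^{-j}\le C|\langle h,f_0\rangle|\le C\norm{\Ao h}.
\]
Kirszbraun's theorem gives a method of type $(1,0)$ at all $x_\omega$. So Theorem~\ref{thm:count} fails if the smooth pieces are allowed to vary with the edge.

\emph{One derivative is the threshold.} Let $0\ne x\in H^1$ have compact support, and let $t$ range over a compact set of positions for which $\tau_tx$ is supported in $\Omega$. The map $t\mapsto\tau_tx$ is an injective $C^1$ immersion into $L^2$, so the normalized differences of these translates form a relatively compact set. For Tikhonov regularization and small $\alpha$, all differences $h$ therefore satisfy $\norm{\Bo_\alpha\Ao h}\ge\norm h/2$. Kirszbraun's theorem gives $3$-Lipschitz networks with $(\Id+\No_\delta)\Bo_\alpha\Ao\tau_tx=\tau_tx$. For any $0<\kappa<1$, the choice $\alpha=\delta^{2-2\kappa}$ gives the rate $\delta^\kappa$ at all these translates. Hence Theorem~\ref{thm:translate} fails for every $s>1$.

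\section{Tomographic example and extensions}\label{sec:example}

\subsection{Sparse-angle tomography}

Let $d=2$, and let $\Ao$ consist of the parallel projections in finitely many distinct directions. An \emph{ellipse phantom} with gray values $c_1,\dots,c_m$ is a function $\sum_ic_i1_{E_i}$, where the $E_i\Subset\Omega$ are filled ellipses that may overlap. This is the continuous model behind the experiment in \cite{SAH20}. Here uniform stability obstructs convergence itself.

\begin{theorem}[Sparse angles]\label{thm:sparse}
Let $(\Ro_\delta)$ be a RegNet with $\sup_\delta\Lip(\No_\delta)<\infty$. Then $\Ro_\delta\Ao x\to x$ holds for at most countably many ellipse phantoms with given gray values. In particular, the admissible set of a Lipschitz null space network contains at most countably many of them.
\end{theorem}

\begin{proof}
Let $\Po$ be the orthogonal projection onto $\ker(\Ao)^\perp$. Since $\Bo_\alpha\Ao=\Bo_\alpha\Ao\Po$, there is $L$ such that any two points of convergence satisfy
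\begin{equation}\label{eq:graph}
\norm{x-x'}=\lim_{\delta\to0}\norm{\Ro_\delta\Ao x-\Ro_\delta\Ao x'}\le L\norm{\Po(x-x')}.
\end{equation}
Let $V_l\subset\X$ consist of the functions that are constant along the $l$-th direction. The orthogonal projection $\Po_l$ onto $V_l$ averages along chords of the disc, and $\ker(\Ao)=\bigcap_lV_l^\perp$. The sum of finitely many such spaces is closed in $L^2$ of the disc \cite{HS}. By the open mapping theorem, $\norm{\Po h}\le C\sum_l\norm{\Po_lh}$.

Suppose that convergence holds at uncountably many phantoms, and choose ellipse parameters for each. An uncountable subset of a Euclidean space contains one of its accumulation points. So there are points of convergence $x$ and $x_j\ne x$ such that the ellipses of $x_j$ converge to those of $x$. Let $\Gamma$ be the union of the boundaries of the ellipses of $x$. Then $h_j=x_j-x$ is supported in $\Gamma_{u_j}$ with $u_j\to0$.

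Ellipses have positive curvature, so every line meets $\Gamma_u$ in a set of length at most $C\sqrt u$. For small $u$, the chords that meet $\Gamma_u$ have length bounded below. The Cauchy--Schwarz inequality on each chord gives $\norm{\Po_lh_j}^2\le C\sqrt{u_j}\norm{h_j}^2$. Hence $\norm{\Po h_j}=o(\norm{h_j})$, contradicting \eqref{eq:graph}.
\end{proof}

\subsection{Discussion}

Countability is an asymptotic statement, but Lemma~\ref{lem:gap} also applies to one network at one noise level. Let $x_t=1_{B(t,1/4)}$ with $t$ uniform in $B(0,1/4)$, so that $\norm{x_t-x_{t'}}^2\asymp|t-t'|$. Let $\kappa>\gamma>\kappa^*(\beta)$ and let $\delta$ be small. By the lemma, the positions at which \eqref{eq:type} holds with a given $M$ are covered by $\mathcal O(\delta^{-2d\gamma})$ balls of radius $\mathcal O(\delta^{2\kappa})$. Their probability is $\mathcal O(\delta^{2d(\kappa-\gamma)})$, uniformly over all reconstruction maps.

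Our results do not conflict with the improvements observed in \cite{SAH20}. Those were obtained on a fixed grid, and our bounds leave room for gains by constant factors. The same experiments indicate that learned methods do best with fewer singular values. The construction in Theorem~\ref{thm:attain} agrees with this. Its cutoff frequency is $n=\delta^{-2(1-2b)/(1+2a)}$, which is below the cutoff $\delta^{-2/(1+2a)}$ of the linear method.

\subsection{Extension to white noise}

Let the data be $\Ao x+\delta W$, where $W$ is Gaussian white noise on $\Y$. For measurable methods, define the type by replacing the left side of \eqref{eq:type} with $\mathbb E\norm{\Ro_\delta(\Ao(x+h)+\delta W)-x}$.

\begin{theorem}[White noise]
Under (S1), Theorems~\ref{thm:count} and~\ref{thm:translate} hold in this model. Under (S2), for every $\beta\ge0$ and $0<\kappa<\kappa^*(\beta)$, some method has type $(\kappa,\beta)$ at every cartoon.
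\end{theorem}

\begin{proof}
In the proof of Lemma~\ref{lem:secant}, the means $\Ao(x+h_0)$ and $\Ao x'$ differ by at most $\delta$. By Pinsker's inequality, the two laws of the data have total variation distance at most $1/2$. The two expected errors thus add up to at least $\norm h/2$, and \eqref{eq:secant} holds with its right side doubled. The proofs of both theorems use the method only through this inequality.

For the second statement, fix $\kappa'\in(\kappa,\kappa^*(\beta))$ and a large $k$ with $\kappa'-d/k>\kappa$. The proof of Theorem~\ref{thm:attain}, applied with $\kappa'$, provides a linear operator $\Bo$ and a number $1\le L\le\delta^{-\beta}$ such that $\norm{\Bo\Ao}\le1$, $L(1+\norm\Bo)\delta=\mathcal O(\delta^{\kappa'})$, and
\begin{equation}\label{eq:whitecone}
\norm{x-x'}\le L\norm{\Bo\Ao(x-x')}+C_K\delta^{\kappa'}\qquad(x,x'\in\Cart_{k,K})
\end{equation}
for small $\delta$. In the linear case take $L=1$. Otherwise use \eqref{eq:filter} and \eqref{eq:cone}.

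The class $\Cart_{k,K}$ contains a $\delta$-net $V$ with $\log(2|V|)\le C_K\delta^{-2d/k}$. Indeed, by \eqref{eq:tube} it suffices to approximate $f,g,\varphi$ uniformly on $\Omega$ within $c\delta^2$, and a $C^k$ ball has $\eps$-entropy $\mathcal O(\eps^{-d/k})$ in the uniform norm \cite{KoT}. Given data $y$, let $\hat x$ minimize
\[
\norm{\Bo\Ao x'}^2-2\langle y,\Bo^*\Bo\Ao x'\rangle\qquad\text{over }x'\in V .
\]
Let $y=\Ao(x+h)+\delta W$ with $x\in\Cart_{k,K}$. Choose $x_0\in V$ within $\delta$ of $x$, and put $w=\Bo\Ao(\hat x-x_0)$. Comparing $\hat x$ with $x_0$ gives
\[
\norm w^2\le2(\delta+\norm h)\norm w+2\delta\langle W,\Bo^*w\rangle .
\]
The vector $w$ takes at most $|V|$ values. The standard bound for a maximum of Gaussian variables therefore yields
\[
\mathbb E\norm w\le2(\delta+\norm h)+C\delta\norm\Bo\sqrt{\log(2|V|)} .
\]
By \eqref{eq:whitecone}, $\mathbb E\norm{\hat x-x}\le C_K\delta^{\kappa'-d/k}+2\delta^{-\beta}\norm h$. Finally, let $K(\delta)\to\infty$ so slowly that this estimate holds for small $\delta$, with first term $\mathcal O(\delta^\kappa)$.
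\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the critical convergence exponent for images with smooth edges at every polynomial level of stability. Below it, one method serves all such images. Above it, any method serves only countably many with given smooth pieces. Under the uniform Lipschitz bound of the RegNet theory, the critical exponent is that of linear regularization. For operators that smooth by more than half a derivative, RegNets do achieve better exponents if their Lipschitz constants grow, and \eqref{eq:kappa} gives the growth that is needed.

These results concern the $L^2$ norm, in which displacing an edge by $u$ changes the image by about $\sqrt u$. They make no claim about $L^1$ errors. The networks in Theorem~\ref{thm:attain} are Lipschitz maps fitted to finitely many noise-free examples, and we have not bounded their size or training cost. It also remains open whether the endpoint $\kappa=\kappa^*(\beta)$ is attained when $a>1/2$ and $\beta>0$.

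\begin{thebibliography}{99}
\bibitem{ENMP} Evangelista, D., Nagy, J., Morotti, E., Loli Piccolomini, E.: To be or not to be stable, that is the question: understanding neural networks for inverse problems. arXiv:2211.13692 (2022)
\end{thebibliography}

\end{document}
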